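# Two-Level Algebraic Multigrid Theory: A Proof by One Sum of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Brandt's two-level convergence theorem, with its original constant. The theorem concerns a Hermitian positive semidefinite matrix with positive diagonal, an interpolation with the weak approximation property, and a cycle made of an exact Galerkin correction followed by a Gauss-Seidel sweep. The two estimates usually combined to prove it are replaced by the expansion of a single sum of squares, and both are recovered as corollaries. For positive definite matrices, the one inequality used is shown to be equivalent to the validity of the theorem for all interpolations. The argument also covers block Gauss-Seidel relaxation.

**Content**

1. Introduction
2. The Two-Level Cycle
3. Two-Level Analysis
4. Extensions
5. Concluding Remarks

## 1. Introduction

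The aim of this note is to simplify the proof of the central result of Brandt's theory of algebraic multigrid [1]. That result deals with Hermitian positive semidefinite matrices with positive diagonal. It assumes that every vector can be approximated from the coarse level with an error whose square, weighted by the diagonal, is bounded by a multiple of the vector's energy. This is now called the *weak approximation property*. The conclusion is that an exact coarse-level correction followed by one Gauss-Seidel sweep removes an explicit fraction of the error energy. In [1] it is the combination of Theorems 3.1 and 4.1.

The original proof, like that of Ruge and Stüben [6], passes through a *residual norm*. One estimate shows that the sweep lowers the energy by a multiple of this norm. A second shows that the norm is large after the coarse-level correction. Later treatments first determine the exact convergence factor in terms of a *symmetrized smoother*, and then compare that smoother with the diagonal [2], [9]. Surveys are given in [3] and [4].

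Neither intermediate object is needed. Each coupling of the matrix joins the approximation error at one unknown to the relaxation change at another, and we form one square from each such pair. When the squares are expanded and added, the row sums produce the quantity bounded in the hypothesis, the column sums produce the drop in energy, and the cross terms produce the energy itself. The theorem follows because the total is nonnegative.

The ingredients are classical. Bounding a bilinear form by its row and column sums is due to Schur [7]. Pairing the relaxation changes with a decomposition of the error is the method of subspace correction theory [8], [10], most recently used in [5]. What is offered here is their reduction to a single step that keeps Brandt's constant. The proofs are compared in Sec. 5.1.

Sections 2 and 3.1 contain the complete proof, which relies on no earlier result. The remaining sections recover the separate estimates of [1], prove a converse, and give two extensions.

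## 2. The Two-Level Cycle

### 2.1 Matrices and norms

Let $A=(a_{ij})$ be a real symmetric or complex Hermitian $n\times n$ matrix with all $a_{ii}>0$, and let $X$ solve $AX=b$. A star denotes the conjugate transpose. For an approximation $x$, the error, residual and energy are

$$e=x-X,\qquad r=Ae,\qquad E=e^*Ae .$$

Let $D$ be the diagonal of $A$, and let $M$ be its lower triangle including the diagonal, so that $M+M^*-A=D$. The largest relative row and column sums of $M$ are

$$\alpha=\max_i\frac1{a_{ii}}\sum_{j\le i}|a_{ij}|,\qquad \beta=\max_j\frac1{a_{jj}}\sum_{i\ge j}|a_{ij}| . \tag{2.1}$$

Since $|a_{ij}|=|a_{ji}|$, these are the numbers $1+\gamma_-$ and $1+\gamma_+$ of [1]. Brandt's constant is therefore

$$\gamma_0=1/(\alpha\beta).$$

### 2.2 Coarse-level correction

The interpolation $I_c$ is any matrix with $n$ rows. It has the weak approximation property with constant $C_0>0$ if for every $e$ there is a coarse-level vector $e^c$ with

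$$C_0\,(e-I_ce^c)^*D\,(e-I_ce^c)\le e^*Ae . \tag{2.2}$$

This forces $A$ to be positive semidefinite, but $A$ may be singular.

The coarse-level correction subtracts from the error a vector in the range of $I_c$ that minimizes the resulting energy. Marking the corrected quantities by the superscript $0$, we can write the normal (Galerkin) equations of this minimization as

$$I_c^*\,r^0=0 . \tag{2.3}$$

### 2.3 Gauss-Seidel relaxation

The sweep adds $\delta_1,\dots,\delta_n$ to the unknowns in turn, choosing $\delta_i$ to annihilate the $i$-th residual. That is, $r_i^0+\sum_{j\le i}a_{ij}\delta_j=0$ for each $i$, or

$$M\delta=-r^0 . \tag{2.4}$$

Quantities after the sweep carry the superscript $1$, so $e^1=e^0+\delta$. The numbering of the unknowns is arbitrary.

## 3. Two-Level Analysis

### 3.1 The convergence theorem

**Theorem 3.1** (Brandt). *Let $A$ be Hermitian with positive diagonal, and let $I_c$ satisfy (2.2). Then a Gauss-Seidel sweep performed after the coarse-level correction gives*

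$$E^1\le(1-\gamma_0C_0)\,E^0 .$$

**Proof.** By (2.4),

$$E^0-E^1=-2\operatorname{Re}\delta^*r^0-\delta^*A\delta=\delta^*(M+M^*-A)\delta=\delta^*D\delta . \tag{3.1}$$

Write $a_{ij}=|a_{ij}|\sigma_{ij}$ with $|\sigma_{ij}|=1$. For any vector $v$, expanding the squares and using (2.1) gives

$$0\le\frac1\alpha\sum_{j\le i}|a_{ij}|\,\bigl|v_i+\alpha\sigma_{ij}\delta_j\bigr|^2\le v^*Dv+2\operatorname{Re}v^*M\delta+\alpha\beta\,\delta^*D\delta , \tag{3.2}$$

where the sum runs over all pairs $(i,j)$ with $j\le i$.

Take $v=C_0(e^0-I_ce^c)$, with $e^c$ given by (2.2) for $e=e^0$. The first term on the right is at most $C_0E^0$, by (2.2). The second is $-2C_0E^0$, by (2.4) and (2.3). The third is $(E^0-E^1)/\gamma_0$, by (3.1). Hence $E^0-E^1\ge\gamma_0C_0E^0$. ∎

The coarse-level correction does not increase $E$, and by (3.1) neither do additional sweeps. Each full cycle therefore multiplies the energy by at most $\max(0,\,1-\gamma_0C_0)$.

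### 3.2 Smoothing and relaxability

The estimates of [1] in terms of the residual norm $R=r^*D^{-1}r$ were not used above. They follow from the same computation, with their original hypotheses and constants.

**Corollary 3.1.** *Let $A$ be Hermitian with positive diagonal.*

*(a) For every initial error $e^0$, a Gauss-Seidel sweep gives $E^0-E^1\ge\gamma_0R^0$.*

*(b) For every initial error $e^0$, it also gives $\gamma_-\gamma_+(E^0-E^1)\ge R^1$.*

*(c) If (2.2) and (2.3) hold, then $R^0\ge C_0E^0$.*

These are Theorems 3.1, 3.2 and 4.1 of [1], respectively.

**Proof.** (a) Relations (3.1) and (3.2) use neither (2.2) nor (2.3). Put $v=D^{-1}r^0$ in (3.2) to get $0\le R^0-2R^0+(E^0-E^1)/\gamma_0$.

(b) We have $r^1=r^0+A\delta=(A-M)\delta$. The absolute row sums of the strict upper triangle $A-M$ are at most $\gamma_+a_{ii}$, and its absolute column sums are at most $\gamma_-a_{jj}$. If $\gamma_+=0$, then $r^1=0$ and the claim is trivial. Otherwise

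$$0\le\frac1{\gamma_+}\sum_{j>i}|a_{ij}|\,\bigl|v_i-\gamma_+\sigma_{ij}\delta_j\bigr|^2\le v^*Dv-2\operatorname{Re}v^*r^1+\gamma_-\gamma_+\,\delta^*D\delta .$$

Put $v=D^{-1}r^1$ and use (3.1).

(c) For every $v$,

$$0\le\sum_i a_{ii}\bigl|v_i-r_i^0/a_{ii}\bigr|^2=v^*Dv-2\operatorname{Re}v^*r^0+R^0 . \tag{3.3}$$

For $v=C_0(e^0-I_ce^c)$ the right side is at most $R^0-C_0E^0$. ∎

Part (c) does not involve the relaxation. It can be combined, as in [1], with the smoothing estimates for other schemes, such as under-relaxed Jacobi.

### 3.3 A converse and the sharpness of the constant

Only one property of the entries of $M$ was used in Theorem 3.1, namely that the right side of (3.2) is nonnegative. This property is also necessary, so every proof of the theorem implicitly establishes it.

**Theorem 3.2.** *Let $A$ be Hermitian positive definite and let $\gamma>0$. The following are equivalent.*

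*(i) For every $I_c$ and $C_0$ satisfying (2.2), and every $e^0$ satisfying (2.3), the sweep gives $E^1\le(1-\gamma C_0)E^0$.*

*(ii) For all vectors $v$ and $\delta$, $\;v^*Dv+2\operatorname{Re}v^*M\delta+\gamma^{-1}\delta^*D\delta\ge0$.*

**Proof.** The proof of Theorem 3.1, with (ii) in place of (3.2), shows that (ii) implies (i).

Now assume (i). Since (ii) is trivial for $\delta=0$, fix $\delta\ne0$. Put $r^0=-M\delta\neq0$ and $e^0=A^{-1}r^0$, so that the sweep started at $e^0$ makes the change $\delta$. Choose $I_c$ with range $\{z:(r^0)^*z=0\}$. Then (2.3) holds. Given any $e$, let

$$u=\frac{(r^0)^*e}{R^0}\,D^{-1}r^0 .$$

Then $(r^0)^*(e-u)=0$, so $e-u$ lies in the range of $I_c$. By the Cauchy-Schwarz inequality for the energy inner product,

$$u^*Du=\frac{|(e^0)^*Ae|^2}{R^0}\le\frac{E^0}{R^0}\,e^*Ae .$$

Thus (2.2) holds with $C_0=R^0/E^0$. Now (i) and (3.1) give $\delta^*D\delta\ge\gamma R^0$, and (ii) follows from (3.3). ∎

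**Example 3.1.** Let $n\ge2$, $a_{ii}=2$ and $a_{i,i\pm1}=-1$, with all other entries zero. Then $\alpha=\beta=3/2$ and $\gamma_0=4/9$. Take the alternating vector $\delta_j=(-1)^j$, as in [1, Sec. 3.2], and let $v=-D^{-1}M\delta$. Then

$$\delta^*D\delta=2n,\qquad v^*Dv=-v^*M\delta=(9n-5)/2 ,$$

so (ii) requires $\gamma\le4n/(9n-5)$, which tends to $4/9$. For this family, no constant larger than $\gamma_0$ makes Theorem 3.1 true for all $n$ and all interpolations.

## 4. Extensions

### 4.1 Block relaxation

Partition $A$ into blocks $A_{ij}$, with every $A_{ii}$ positive definite. In this subsection $D$ is the block diagonal, $M$ is the block lower triangle, and $v_i,\delta_j$ are blocks of vectors. The block Gauss-Seidel sweep is again described by (2.4). With $\|\cdot\|$ the Euclidean norm and its operator norm, put

$$\nu_{ij}=\|A_{ij}\|,\qquad \zeta_i=\|A_{ii}^{-1}\|,\qquad \hat\alpha=\max_i\zeta_i\sum_{j\le i}\nu_{ij},\qquad \hat\beta=\max_j\zeta_j\sum_{i\ge j}\nu_{ij}.$$

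The number $\hat\gamma_0=1/(\hat\alpha\hat\beta)$ is the constant of [1, Thm. 3.5].

**Theorem 4.1.** *Let $A$ be Hermitian with positive definite diagonal blocks, and let (2.2) hold with the block diagonal $D$. Then a block Gauss-Seidel sweep performed after the coarse-level correction gives $E^1\le(1-\hat\gamma_0C_0)E^0$.*

**Proof.** Identity (3.1) is unchanged. For each pair $j\le i$,

$$0\le\frac{\nu_{ij}}{\hat\alpha}\bigl(\|v_i\|-\hat\alpha\|\delta_j\|\bigr)^2\le\frac{\nu_{ij}}{\hat\alpha}\|v_i\|^2+2\operatorname{Re}v_i^*A_{ij}\delta_j+\hat\alpha\,\nu_{ij}\|\delta_j\|^2 .$$

Add these inequalities and use $\|z\|^2/\zeta_i\le z^*A_{ii}z$. The result is

$$0\le v^*Dv+2\operatorname{Re}v^*M\delta+\hat\alpha\hat\beta\,\delta^*D\delta .$$

Conclude by taking $v=C_0(e^0-I_ce^c)$, as in Theorem 3.1. ∎

### 4.2 Row-dependent constants

Return to point relaxation. If each column is given its own weight, the second inequality in (3.2) becomes an identity. Put

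$$c_j=\frac1{a_{jj}}\sum_{i\ge j}|a_{ij}|,\qquad m_i=\sum_{j\le i}|a_{ij}|\,c_j .$$

**Theorem 4.2.** *Let $A$ be Hermitian with positive diagonal, and let $C>0$. Suppose that for every $e$ there is an $e^c$ with*

$$C\sum_i m_i\,|(e-I_ce^c)_i|^2\le e^*Ae .$$

*Then a Gauss-Seidel sweep performed after the coarse-level correction gives $E^1\le(1-C)E^0$.*

**Proof.** By (2.4) and (3.1),

$$0\le\sum_{j\le i}|a_{ij}|\,c_j\,\bigl|v_i+\sigma_{ij}\delta_j/c_j\bigr|^2=\sum_i m_i|v_i|^2-2\operatorname{Re}v^*r^0+E^0-E^1 .$$

For $v=C(e^0-I_ce^c)$ the right side is at most $(1-C)E^0-E^1$. ∎

Let $\gamma_*=\max_i\sum_j|a_{ij}|/a_{ii}$. Since $c_j\le1+\gamma_+$,

$$m_i\le\sum_{j\ge i}|a_{ij}|+(1+\gamma_+)\sum_{j<i}|a_{ij}|\le(\gamma_*+\gamma_-\gamma_+)\,a_{ii}.$$

Hence $\gamma_0$ in Theorem 3.1 may be replaced by $1/(\gamma_*+\gamma_-\gamma_+)$. This is never smaller, because $\gamma_*\le1+\gamma_-+\gamma_+$. For the five-point Laplacian in red-black order, on a square grid of at least $4\times4$ unknowns, it equals $1/3$, while $\gamma_0=1/4$. Weights can be inserted in the older proofs too, and no priority is claimed for this refinement.

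## 5. Concluding Remarks

### 5.1 Relation to earlier proofs

Relations (2.3), (2.4) and (3.1) are standard and all occur in [1]. The proofs differ in what they do next.

The route through the residual norm makes two separate estimates. The first bounds $R^0$ by the drop in energy. It uses a Cauchy-Schwarz inequality in each row in [1], and a bound on the spectral radius of a product of scaled triangular matrices in [6]. The second bounds $(E^0)^2$ by a multiple of $R^0E^0$ through another Cauchy-Schwarz inequality, after which $E^0$ is cancelled.

The route through the symmetrized smoother [2], [9] first proves a formula for the norm of the cycle. It must then still bound $MD^{-1}M^*$ by a multiple of $D$. It yields more than Theorem 3.1, namely the exact convergence factor, at the price of a longer argument.

Subspace correction theory [8], [10] is closest in spirit. In particular, Park [5, (3.25) and Prop. 3.4] evaluates an inequality of the same form as Theorem 3.2(ii) at a scaled decomposition of the error. There the inequality is a hypothesis with an unspecified constant, and it is used to bound a term in a general convergence identity. Here it is proved with Brandt's constant, and the theorem is read off from it directly.

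The proof in Sec. 3.1 makes one estimate and one substitution. It involves no residual norm, matrix inverse, eigenvalue or projection operator, and singular matrices need no separate treatment.

### 5.2 Extent of the simplification

Brandt's proof was already short, so the saving is modest in absolute terms. It consists in removing the intermediate quantity and one of the two estimates. It applies to the convergence theorem: taken one at a time, the statements of Corollary 3.1 are about as quick to prove by the methods of [1]. I know of no simpler complete proof of Theorem 3.1, and Theorem 3.2 shows that the remaining inequality cannot be weakened. Nothing is asserted here about inexact coarse-level solves or cycles with more than two levels.

## References

[1] A. Brandt: Algebraic multigrid theory: the symmetric case. *Appl. Math. Comput.* **19** (1986), 23–56.

[2] R.D. Falgout, P.S. Vassilevski and L.T. Zikatanov: On two-grid convergence estimates. *Numer. Linear Algebra Appl.* **12** (2005), 471–494.

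[3] S.P. MacLachlan and L.N. Olson: Theoretical bounds for algebraic multigrid performance: review and analysis. *Numer. Linear Algebra Appl.* **21** (2014), 194–220.

[4] Y. Notay: Algebraic theory of two-grid methods. *Numer. Math. Theory Methods Appl.* **8** (2015), 168–198.

[5] J. Park: A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. Preprint, arXiv:2612.49630.

[6] J.W. Ruge and K. Stüben: Algebraic multigrid. *Multigrid Methods* (S.F. McCormick, ed.), SIAM, Philadelphia 1987, 73–130.

[7] I. Schur: Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *J. Reine Angew. Math.* **140** (1911), 1–28.

[8] J. Xu: Iterative methods by space decomposition and subspace correction. *SIAM Review* **34** (1992), 581–613.

[9] J. Xu, H. Zhang and L. Zikatanov: A unified approach to the design and analysis of AMG. Preprint, arXiv:1705.07806.

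[10] H. Yserentant: Old and new convergence proofs for multigrid methods. *Acta Numerica* **2** (1993), 285–326.
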